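# Pruning the Lily: a Randomized Multivariate Counterpart of Golden-Section Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We propose a randomized direct search method that sees its objective only through comparisons. Let $f$ be continuous and unimodal on a convex body in $\Re^n$, and not necessarily smooth. After $O(n\log(1/\eta)+n^2\log n)$ comparisons, with probability at least $0.9$, the method holds a point that is bettered by at most a fraction $\eta$ of the body. For convex $f$, relative error $\epsilon$ is thus reached with $O(n^2\log(n/\epsilon))$ comparisons, and with $O(n^2\log(2/\epsilon))$ on a ball or a box. This removes the factor $\log n$ that multiplies $\log(1/\epsilon)$ in Protasov's 1996 bound, while using one bit in place of each function value. The method learns separating hyperplanes one bit at a time, and we determine the complexity of search in this model when only the latest hyperplane can be questioned. For large $n$, finding a ball of radius $r\le n^{-10}$ in the unit ball takes $\Theta(n^2\log(1/r))$ operations with randomization and $\Theta(n^2\log n\log(1/r))$ without. All bounds count oracle calls only and assume exact arithmetic.

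**Key Words.** Direct search, golden-section search, unimodal function, comparison oracle, cutting planes.

## 1 Introduction

Consider minimizing a function $f$ over a convex body $K\subset\Re^n$ when we can only ask which of two points is worse. For $n=1$ and unimodal $f$, golden-section search halves the interval of uncertainty with a bounded number of comparisons, and Kiefer [12] showed that its rate is minimax optimal. For $n>1$, the best-known method driven by comparisons is that of Nelder and Mead [18], which can fail on strictly convex functions [16]. Nazareth and Tseng [17] connected the two methods by giving golden-ratio values to the Nelder-Mead coefficients. They retained linear convergence for unimodal $f$ when $n=1$. For $n>1$ their theorem needs differentiability and a sufficient-descent test, and it gives no rate. This raises the question of how fast comparisons alone can locate the minimum of a unimodal function of several variables.

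The natural substitute for length is volume. The center-of-gravity method [14, 20] halves the volume of the region of uncertainty with a bounded number of cuts, so the issue is the price of a cut. Nemirovski and Yudin [19] built cuts from function values. Protasov [21] lowered the price to $O(n\log n)$ values, which gives $O(n^2\log n\log(1/\epsilon))$ values for relative error $\epsilon$ on a convex function. Lee et al. [13] obtained $n^2$ times logarithmic factors with an efficient randomized method. For comparisons and smooth convex $f$, cutting-plane methods are given in [10, 25]. The recent version of Richtárik and Mahran [22, Prop. E.1] uses $O(n^2\log A\,\log(nA))$ comparisons, where $A$ is proportional to $1/\epsilon$. Lower bounds that are quadratic in $n$ up to logarithms hold even with exact values, both for deterministic methods [11] and for randomized ones [26].

There is a reason for the price $n\log n$. A convex body can extend about $n$ standard deviations from its centroid, so a cut is safe only if its normal is accurate to about $1/n$. Learning one direction this accurately takes order $n\log n$ bits (see [23]). Unbiased errors of constant size do not suffice either, since they can be fatal to a minimum point near a vertex of a simplex.

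In this paper we show that the price can nevertheless be brought down to $O(n)$ comparisons per cut, on average over the run. Each normal is still learned accurately, but it is first predicted from the earlier ones. The prediction uses a weighted family of simplices, in which a simplex is favored if its volume is large and the earlier cuts are small at its vertices. When the predictions are poor, either the region of uncertainty or its smallest enclosing ellipsoid must have shrunk by a corresponding amount. The extra costs therefore telescope. We obtain the following.

- For every continuous unimodal $f$, a point in the best fraction $\eta$ of $K$ is found with probability at least $0.9$ after $O(n\log(1/\eta)+n^2\log n)$ comparisons (Theorem 2). For small $\eta$ this is the order of cost of the center-of-gravity method when $f$ is smooth and each gradient is obtained from $n+1$ exact values.

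- Suppose that a method can learn only through yes/no questions about the latest separating normal, and must find a ball of radius $r\le n^{-10}$ in the unit ball, with $n$ large. Then our bound is optimal up to a constant, and every deterministic method is slower by a factor of order $\log n$ (Theorems 1 and 3). For the related setting of binary first-order oracles, near-quadratic lower bounds were proved by Basu, Kerger and Molinaro; see [11, Sec. 1.1].

We do not prove optimality among all methods that compare values of a fixed function, and we do not claim that the internal computations are efficient.

Throughout, $\|x\|$ is the 2-norm, $B(x,r)$ is a closed ball, $|S|$ is the volume of $S$, and $\mathcal E(S)$ is the ellipsoid of least volume containing $S$. We write $t^+=\max\{t,0\}$, $t^-=\max\{-t,0\}$, $d=n+1$, and $\bar x=(1,x)\in\Re^d$. Logarithms are natural, and $\mathrm{KL}(\cdot\|\cdot)$ is relative entropy. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Let
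$$v(K)=(|\mathcal E(K)|/|K|)^{1/n}.$$
Then $v(K)\le n$ always, and $v(K)\le C$ for a ball or a box. We call $f$ *unimodal* if its sublevel sets are convex and, whenever $f(y)<f(x)$, we have $f<f(x)$ on the open segment between $x$ and $y$. Convex functions are unimodal, and so are their strictly increasing transforms.

## 2 Search by Cuts

We first work in the following *cut game*, and return to comparisons in Theorem 2. The body $K$ is known. A measurable target $T\subset K$ with $|T|>0$ is fixed in advance and hidden. The method *visits* a point $z$. An oracle then either stops the game or selects, without revealing it, a nonzero vector $g$ with
$$g^T(x-z)\le 0\qquad\forall x\in T.\tag{1}$$
Until its next visit, the method may ask *sign questions*: it names $u\in\Re^n$ and receives $s=\pm1$ with $s\,g^Tu\ge0$. The choices of the oracle may be random and may depend on the past, but not on future coin tosses of the method. An *operation* is a visit or a question.

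We use four classical facts.

**(F1)** (Kashin; see [1].) There is an absolute constant $\kappa\in(0,1)$ such that each $\Re^k$ contains vectors $u_1,\dots,u_{2k}$ with $\sum_j(u_j^Tg)^2=\|g\|^2$ and $\sum_j|u_j^Tg|\ge\kappa\sqrt{2k}\,\|g\|$ for all $g$. Hence the $2k$ signs $s_j$ of the numbers $u_j^Tg$ determine a vector $e=\sum_js_ju_j/\sqrt{2k}$ with
$$\kappa\|g\|\le e^Tg\le\|g\|.\tag{2}$$

**(F2)** (See [15, Sec. 5].) Affine images of log-concave distributions are log-concave. A real log-concave variable $X$ with standard deviation $\sigma>0$ has density at most $1/\sigma$. It satisfies $\mathbb P(X\ge\mathbb EX)\ge1/\mathrm e$ and $\mathbb P(|X-\mathbb EX|>t\sigma)\le \mathrm e^{1-t}$.

**(F3)** (John; see [1].) If $L$ is a convex body with $\mathcal E(L)=z+A\,B(0,1)$, then some probability measure on $L$ has mean $z$ and covariance $AA^T/n$.

**(F4)** (Rogers and Shephard; see [1].) Every convex body $L\subset\Re^n$ satisfies $|L-L|\le4^n|L|$.

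The region of uncertainty will be represented by a continuous convex penalty $F:K\to[0,\infty)$. Define
$$F^0=\min_KF,\qquad L(F)=\{x\in K:F(x)\le F^0+n\},\qquad Z(F)=\int_K\mathrm e^{-F}.$$

**Lemma 1** *Let $x_0$ minimize $F$. Then*

*(a) $\{F\le F^0+sn\}\subset x_0+s(L(F)-x_0)$ for all $s\ge1$;*

*(b) $Z(F)\le2|L(F)|$;*

*(c) $Z(F/2)\le2^n\mathrm e^{F^0/2}Z(F)$.*

**Proof.** Part (a) follows from convexity on the segment from $x_0$ to a point of the set on the left. By (a),
$$Z(F)=\mathrm e^{-F^0}\int_0^\infty \mathrm e^{-t}\,|\{F\le F^0+t\}|\,dt\le(1+n!/n^n)\,|L(F)|,$$
which gives (b). For (c), use $F(x)/2\ge F((x+x_0)/2)-F^0/2$ and change variables. ∎

## 3 Reading a Cut with the Help of a Prediction

Suppose that $a\in\Re^d$ is hidden and that we may ask *threshold questions*, i.e., ask for the sign of $u^Ta-t$, with ties answered arbitrarily. We are given a positive probability density $p$ as a prediction of $a$. The procedure below finds $a$ to within $O(\sqrt d)$, at a cost governed by the mass that $p$ puts near $a$. It is a multivariate form of probabilistic bisection [9].

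For a positive density $w$ and $u\ne0$, let $t_w(u)$ be the median of $u^Ty$ when $y$ has density $w$. With $u\sim N(0,I/d)$, define
$$\pi_w(y)=\mathbb P_u\big(|u^Ty-t_w(u)|>10\big),\qquad \mathcal C(w)=\{y:\pi_w(y)\le0.1\}.$$

**Algorithm 1** *Set $w=p$ and repeat the following round.*

1. **Test**: *With probability $1/d$, and provided that $\mathcal C(w)\neq\emptyset$, choose $b\in\mathcal C(w)$. Use $2d$ questions to find the vector $e$ of (2) for $a-b$. Ask whether $e^T(a-b)\le21\sqrt d$, and if so return $b$.*

2. **Bisect**: *Draw $u\sim N(0,I/d)$ and compare $u^Ta$ with $t_w(u)\pm10$. If it is reported to be at least $t_w(u)+10$, halve $w$ on $\{y:u^Ty<t_w(u)\}$. If it is reported to be at most $t_w(u)-10$, halve $w$ on the opposite half-space. Renormalize $w$.*

**Lemma 2** *The vector returned by Algorithm 1 satisfies $\|a-b\|\le21\sqrt d/\kappa$. The expected number of questions is at most $C\big(d+\log(1/p(B(a,\sqrt d)))\big)$.*

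**Proof.** The first claim follows from (2).

If $y,y'\in\mathcal C(w)$, then $|u^T(y-y')|\le20$ with probability at least $0.8$. This variable is normal with standard deviation $\|y-y'\|/\sqrt d$, so bounding its density gives $\|y-y'\|\le20\sqrt d$. Thus a round that starts with $a\in\mathcal C(w)$ is the last one with probability at least $1/d$. The expected number of such rounds is therefore at most $d$.

Let $\nu$ be $p$ conditioned on $B(a,\sqrt d)$. The potential $\mathrm{KL}(\nu\|w)$ is nonnegative and starts at $\log(1/p(B(a,\sqrt d)))$. When $w$ is halved on a half-space $H$, the potential changes by $\log(3/4)+\nu(H)\log2$. Every $y\in H$ has $|u^T(y-a)|\ge10$. For fixed $y\in B(a,\sqrt d)$ this event has probability at most $0.01$. The expected change of the potential in Step 2 is therefore at most
$$-0.28\,\pi_w(a)+0.007.$$
This is at most $-0.02$ if $a\notin\mathcal C(w)$, and at most $0.007$ otherwise. Hence the expected number of executions of Step 2 with $a\notin\mathcal C(w)$ is at most $50\big(\log(1/p(B(a,\sqrt d)))+0.007d\big)$. Each round asks at most five questions in expectation. ∎

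## 4 Pruning the Lily

The method works in stages of $m=800n$ cuts and rounds on a grid of step $h=1/3200$. It uses the convex loss
$$\ell(t)=t^+-\beta t^-.$$
By (F2), we can fix the absolute constant $\beta\in(0,1]$ so small that
$$\mathbb E\,\mathrm e^{\beta X^-}\le1.004\tag{3}$$
for every log-concave $X$ with $|\mathbb EX|\le1$ and standard deviation at most $2/\kappa$.

We identify $a\in\Re^d$ with the affine function $a(x)=a^T\bar x$. A nonsingular matrix $V=[v_1\cdots v_d]$ defines a probability density on $\Re^d$ by
$$q_V(a)=2^{-d}\,|\det V|\,\exp\Big(-\sum_{j=1}^d|a^Tv_j|\Big).$$
When $v_j=\bar x_j$, the determinant is $n!$ times the volume of the simplex with vertices $x_1,\dots,x_{n+1}$, and the exponent measures the size of $a$ at these vertices.

**Algorithm 2** *Start with $F=0$ and repeat the following stage until the oracle stops the game.*

1. **Frame**: *Let $L=L(F)$. Choose affine coordinates in which $\mathcal E(L)=B(0,1)$, and let $D=\mathrm{conv}\{\pm\bar x:x\in L\}$. Execute Steps 2–4 for $i=1,\dots,m$.*

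2. **Visit**: *Let $\mu$ be the distribution on $K$ with density proportional to $\exp\big(-F-\sum_{j<i}\ell(\hat a_j)\big)$. Let $z$ be its mean and $\Sigma$ its covariance. Visit $z$. Apply (2) to $\Sigma^{1/2}g$ to obtain, with $2n$ questions, a vector $e$ with $\kappa\|\Sigma^{1/2}g\|\le g^Te\le\|\Sigma^{1/2}g\|$. Define the hidden affine function*
$$a_i(x)=g^T(x-z)/g^Te.$$

3. **Predict**: *Let the columns of $V$ be independent and uniform in $D$. Run Algorithm 1 on $a_i$ with the density*
$$p_i(a)=\frac{\mathbb E_V\big[q_V(a)\prod_{j<i}q_V(\hat a_j)\big]}{\mathbb E_V\big[\prod_{j<i}q_V(\hat a_j)\big]},$$
*and let $b$ be the result.*

4. **Round**: *Define the quadratic form $Q(y)=\|y\|^2+d\int y(x)^2\,d\mu(x)$ on $\Re^d$, and let $b'$ minimize $\Psi(y)=\|y-b\|^2+d\int y(x)^2\,d\mu(x)$. In $Q$-orthonormal coordinates, take a cubic grid of step $h$ with a uniformly random offset. Starting from $b'$, step along each coordinate until the cell containing $a_i$ is found. Let $\hat a_i$ be the center of this cell.*

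5. **Prune**: *Let $G=F+\sum_i\hat a_i^+$ and replace $F$ by $G/2$.*

**Note 1:** Threshold questions about $a_i$ are sign questions about $g$. Indeed, for $u=(u_0,u')$ we have $u^Ta_i-t=g^T(u'-u_0z-te)/g^Te$.

**Note 2:** The density $p_i$ is a Bayesian mixture predictor [4], and the random offset in Step 4 is subtractive dither [7]. These devices are standard. What makes them effective here is the family $q_V$, through Lemma 4 below. The halving in Step 5 lets the method recover from unlucky roundings.

If the game stops during a stage, we define $G$ from the $k\le m$ cuts completed in that stage.

## 5 Convergence

We analyze in turn one cut, one stage and the whole run.

**Lemma 3** *The following hold for each cut of Algorithm 2.*

*(a) $\int\mathrm e^{-\ell(\hat a_i)}d\mu\le\mathrm e^{-1/200}$.*

*(b) For each $x\in T$, the expectation of $\hat a_i(x)^+$ over the offset is at most $2h(1+F(x)/n)$.*

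*(c) Given the history up to the end of Step 2, the expected number of operations spent on the cut is at most $C\,\mathbb E[Cn+\log(1/p_i(\hat a_i))]$.*

**Proof.** Let $\xi=\hat a_i-a_i$. Given the past, its $Q$-orthonormal coordinates are independent and uniform on $[-h/2,h/2]$. Thus $Q(\xi)\le dh^2/4$, which implies
$$\|\xi\|\le h\sqrt d/2,\qquad\int\xi(x)^2\,d\mu(x)\le h^2/4.\tag{4}$$

(a) Under $\mu$, the function $a_i$ has mean $0$ and standard deviation in $[1,1/\kappa]$. By (4), $X=\hat a_i(x)$ has $|\mathbb EX|\le0.01$ and standard deviation in $[1/2,2/\kappa]$. By (F2), $\mathbb P(X\ge0.04)\ge1/\mathrm e-0.1>1/4$. Hence $\mathbb E\,\mathrm e^{-X^+}\le0.991$. Since $\mathrm e^{-\ell(X)}=\mathrm e^{-X^+}+\mathrm e^{\beta X^-}-1$, inequality (3) gives $\mathbb E\,\mathrm e^{-\ell(X)}\le0.995\le \mathrm e^{-1/200}$.

(b) By (1), $\hat a_i(x)^+\le|\xi(x)|$. Since $Q(y)\ge\|y\|^2$, the functional $y\mapsto y(x)$ has norm at most $\|\bar x\|$ in $Q$-orthonormal coordinates. Independence of the coordinates of $\xi$ gives $\mathbb E|\xi(x)|\le h\|\bar x\|\le h(1+\|x\|)$. Lemma 1(a) with $s=1+F(x)/n$ gives $\|x\|\le2s-1$.

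(c) By Lemma 2, $\Psi(a_i)\le442d/\kappa^2$. The quadratic part of $\Psi$ is $Q$, so
$$Q(a_i-b')=\Psi(a_i)-\Psi(b')\le442d/\kappa^2.$$
By the Cauchy-Schwarz inequality, Step 4 asks at most $Cd$ questions.

For Step 3, note from (4) that $B(a_i,\sqrt d)$ contains the cube $\hat a_i+[-\frac12,\frac12]^d$. Let $\zeta$ be uniform in $[-\frac12,\frac12]^d$. Every $v\in D$ has $\|v\|\le\sqrt2$, so $\mathbb E|\zeta^Tv|\le1$. By Jensen's inequality, $\mathbb E\,q_V(\hat a_i+\zeta)\ge\mathrm e^{-d}q_V(\hat a_i)$. Mixing over $V$ gives $p_i(B(a_i,\sqrt d))\ge\mathrm e^{-d}p_i(\hat a_i)$, and Lemma 2 applies. ∎

The next lemma is the main step. For a stage, complete or not, put $L'=L(G)$ and
$$\Delta=G^0+\log\frac{|L|}{|L'|},\qquad\Delta'=G^0+\log\frac{|\mathcal E(L)|}{|\mathcal E(L')|}.$$
These quantities do not depend on the affine coordinates.

**Lemma 4** *In every stage, $\Delta\ge0$, $\Delta'\ge0$, and*
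$$\sum_{i=1}^k\log\frac1{p_i(\hat a_i)}\le Cn\,(n+G^0+\Delta+\Delta').$$

**Proof.** Let $s=1+G^0/n$. On $L'$ we have $F\le G\le sn$. By Lemma 1(a),
$$L'\subset x_0+s(L-x_0).\tag{5}$$
Since $s^n\le\mathrm e^{G^0}$, both $\Delta$ and $\Delta'$ are nonnegative.

We first show that the cuts are small on $L'$:
$$M:=\max_{x\in L'}\sum_{i=1}^k|\hat a_i(x)|\le C(n+G^0+\Delta).\tag{6}$$
Let $U=\sum_i\hat a_i^+$, $Y=\sum_i\hat a_i^-$ and $H=G^0+n$. The function $S=Y-U$ is affine. On $L'$ we have $U\le G\le H$, and so $S\ge-H$. Let $x_1$ maximize $S$ over $L'$. On the subset $(x_1+L')/2$ of $L'$ we have $Y\ge S\ge(S(x_1)-H)/2$. Repeated use of Lemma 3(a) gives
$$\int_K\mathrm e^{-G+\beta Y}\le\mathrm e^{-k/200}Z(F).\tag{7}$$
Restricting the integral to $(x_1+L')/2$ and using Lemma 1(b), we obtain
$$2^{-n}|L'|\exp\big(-H+\beta(S(x_1)-H)/2\big)\le2|L|.$$
Thus $S(x_1)\le C(n+G^0+\Delta)$. Since $\sum_i|\hat a_i|=S+2U$, this proves (6).

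Next we find many matrices $V$ that predict well. Let
$$D'=\frac1{2s}\,\mathrm{conv}\{\pm\bar x:x\in L'\}.$$
By (5), each $x\in L'$ has $\bar x=s\bar y-(s-1)\bar x_0$ for some $y\in L$. Hence $D'\subset D$. By convexity, $\sum_i|\hat a_i^Tv|\le M$ for all $v\in D'$.

Each slice of $D$ with fixed first coordinate has the form $\lambda L-(1-\lambda)L$, so (F4) gives $|D|\le2\cdot4^n|L|$. The body $2sD'$ contains two cones of height $1$ over copies of $L'$, so $|D'|\ge(2s)^{-d}\,2|L'|/d$. Since $d\log(2s)\le2(n+G^0)$, it follows that
$$\log(|D|/|D'|)\le C(n+G^0)+\Delta.\tag{8}$$

Let $\delta$ be the largest value of $|\det V|$ over matrices with columns in $D'$, attained at $V^*$. Draw $x_1,\dots,x_d$ independently from the measure that (F3) provides for $L'$. Then
$$\mathbb E\det[\bar x_1\cdots\bar x_d]^2=d!\,\det\mathbb E[\bar x_1\bar x_1^T]=\frac{d!}{n^n}\Big(\frac{|\mathcal E(L')|}{|\mathcal E(L)|}\Big)^2.$$
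Since $d!/n^n\ge\mathrm e^{-n}$, we conclude that
$$\log(1/\delta)\le C(n+G^0)+\Delta'.\tag{9}$$

Now replace the columns $v_j^*$ of $V^*$, one at a time, by $(v_j^*+y_j)/2$, with the $y_j$ independent and uniform in $D'$. The determinant is linear in each column and $y_j$ is symmetric. So each replacement keeps at least half of $|\det|$ with conditional probability at least $1/2$. Consequently, a matrix $V$ with columns independent and uniform in $D$ has all its columns in $D'$ and satisfies $|\det V|\ge2^{-d}\delta$ with probability at least $2^{-d}(2^{-d}|D'|/|D|)^d$. Every such $V$ satisfies
$$\prod_{i=1}^kq_V(\hat a_i)\ge(4^{-d}\delta)^k\,\mathrm e^{-dM}.$$
The product of the $p_i(\hat a_i)$ telescopes to $\mathbb E_V\prod_iq_V(\hat a_i)$. Therefore
$$\sum_{i=1}^k\log\frac1{p_i(\hat a_i)}\le(d+d^2)\log2+d\log\frac{|D|}{|D'|}+k\log\frac{4^d}{\delta}+dM.$$
The lemma follows from (6), (8), (9) and $k\le800n$. ∎

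**Theorem 1** *For every convex body $K$, every target $T\subset K$ of positive volume fixed in advance, and every oracle in the cut game, the expected number of operations of Algorithm 2 before the game stops is at most*
$$Cn\Big(n+\log\frac{|\mathcal E(K)|}{|T|}\Big).$$

**Proof.** We may assume that the oracle stops after a bounded number of visits, since the general case follows by monotone convergence. The expectations below are then finite. Index the stages by $t=1,\dots,\tau$, the last being the one in which the game stops. Let $\tilde F_t$ and $\tilde G_t$ be the averages of $F_t$ and $G_t$ over $T$, and put
$$W=\sum_{t\le\tau}\tilde G_t.$$
Note that $G_t^0\le\tilde G_t$, $\tilde F_1=0$ and $\tilde F_{t+1}=\tilde G_t/2$.

By Lemma 3(b) and $2mh=1/2$, the conditional expectation of $\tilde G_t$ at the start of stage $t$ is at most $\frac32\tilde F_t+\frac n2$. Summing over the stages that are started gives $\mathbb EW\le\frac34\mathbb EW+\frac n2\mathbb E\tau$, that is,
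$$\mathbb EW\le2n\,\mathbb E\tau.\tag{10}$$

In a complete stage, (7) gives $Z(G_t)\le\mathrm e^{-4n}Z(F_t)$. With Lemma 1(c),
$$\log Z(F_{t+1})\le\log Z(F_t)-3n+\tilde G_t/2.$$
Also $Z(F_1)=|K|$, while Jensen's inequality gives $\log Z(F_\tau)\ge\log|T|-\tilde F_\tau$. Hence $3n(\tau-1)\le\log(|K|/|T|)+W$. Combining this with (10),
$$n\,\mathbb E\tau\le3n+\log(|K|/|T|).\tag{11}$$

By Lemmas 3(c) and 4, the expected number of operations is at most
$$Cn\;\mathbb E\sum_{t\le\tau}(n+G_t^0+\Delta_t+\Delta'_t).\tag{12}$$
The set $L_{t+1}=\{G_t\le G_t^0+2n\}$ lies in a copy of $L'_t$ dilated by the factor $2$. So $|L_{t+1}|\le2^n|L'_t|$ and $|\mathcal E(L_{t+1})|\le2^n|\mathcal E(L'_t)|$. At the two ends we have $L_1=K$ and
$$|\mathcal E(L'_\tau)|\ge|L'_\tau|\ge Z(G_\tau)/2\ge|T|\,\mathrm e^{-\tilde G_\tau}/2.$$
The logarithms in (12) therefore telescope, and the sum is at most $C\big(n\tau+W+\log(|\mathcal E(K)|/|T|)\big)$. Now apply (10) and (11). ∎

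To pass to comparisons we must read signs of a normal to a level set that may have corners. We do this at a randomly displaced point, where the level set is almost flat on a small enough scale. Random displacement serves a similar purpose in [13].

**Theorem 2** *Let $K\subset\Re^n$ be a convex body and $0<\eta<1$. There is a randomized method that asks at most*
$$Cn\log(1/\eta)+Cn^2\log(2v(K))$$
*questions of the form "is $f(x)>f(y)$?", with $x,y\in K$, and has the following property. For every continuous unimodal $f$ on $K$, with probability at least $0.9$ it returns a point $\hat x$ with*
$$|\{x\in K:f(x)<f(\hat x)\}|\le\eta|K|.\tag{13}$$
*In particular, if $f$ is continuous and convex and $0<\epsilon<1$, then $Cn^2\log(2v(K)/\epsilon)$ comparisons give $f(\hat x)-\min_Kf\le\epsilon(\max_Kf-\min_Kf)$ with probability at least $0.9$.*

**Proof.** Let $t^*$ be the least $t$ with $|\{f\le t\}|\ge\eta|K|$, and let $T_0=\{f\le t^*\}$. Every point of $T_0$ satisfies (13). The inradius of a convex body is at least its volume divided by its surface area. So $T_0$ contains a ball $B(y_0,r_0)$ of the known radius $r_0=\eta|K|/\mathrm{area}(\partial K)$. Take $T=(y_0+T_0)/2$. Then $|T|\ge2^{-n}\eta|K|$ and $T+B(0,r_0/2)\subset T_0$.

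Let $N$ be the least integer exceeding $20$ times the bound of Theorem 1, with $2^{-n}\eta|K|$ in place of $|T|$. We simulate $N$ operations of Algorithm 2, using at most one comparison for each.

At a visit to $z$, which is an interior point of $K$, choose $\varrho\le r_0/4$ with $B(z,2\varrho)\subset K$. Draw $y$ uniformly from $B(z,\varrho)$. Also draw $R=I+\lambda\Gamma$, where $\lambda=\min\{1/2,\,r_0/(4\,\mathrm{diam}K)\}$ and the entries of $\Gamma$ are independent and uniform on $[-1/n,1/n]$. A sign question $u\ne0$ is answered $+1$ if and only if
$$f\Big(y+\frac{\alpha}{2}\,\frac{Ru}{\|Ru\|}\Big)>f(y),$$
where $\alpha\in(0,\varrho]$ is chosen below. We return the best of the points $y$.

We compare the simulation with the following oracle. If $y\in T_0$, it stops. Otherwise $y$ is not a minimum point, so by unimodality it is a boundary point of the convex set $S_y=\{f\le f(y)\}$. Let $g_0$ be an outer unit normal to $S_y$ at $y$. The oracle selects $g=R^Tg_0$. For $x\in T$ we have $g_0^T(x-y)\le-r_0/2$, and hence
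$$g^T(x-z)\le-r_0/2+\varrho+\lambda\,\mathrm{diam}K\le0.$$
So the oracle is legal. By Theorem 1 and Markov's inequality, it stops within $N$ operations with probability at least $0.95$. It remains to show that, at any one visit before it stops, some simulated answer is wrong with probability at most $1/(20N)$.

Fix the coin tosses of Algorithm 2. At most $2^N$ directions $u$ can then be asked during the visit, and they do not depend on $\Gamma$. For a unit vector $u$, some entry of $g_0u^T$ has absolute value at least $1/n$. Thus $g_0^TRu$ has density at most $n^2/(2\lambda)$. Put $\theta=\lambda/(80\,n^2N2^N)$. Since $\|R\|\le2$, with probability at least $1-1/(40N)$ all the vectors $v=Ru/\|Ru\|$ satisfy $|g_0^Tv|>\theta$.

If $g_0^Tv>\theta$, then $y+\alpha v/2\notin S_y$ and the answer is correct. Call $y$ *rough* if $y+\alpha v/2\notin S_y$ for some unit vector $v$ with $g_0^Tv<-\theta$. Let $y'$ be uniform in $B(y,\alpha)$, and put
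$$\phi(y)=\mathbb P(f(y')<f(y)\mid y)+\tfrac12\mathbb P(f(y')=f(y)\mid y).$$
We always have $\phi(y)\le1/2$, also when $y$ is a minimum point. If $y$ is rough, then at least half of the ball $B(y+\alpha v/2,\,\alpha\theta/2)$ misses $S_y$. This ball lies in $B(y,\alpha)$, on the inner side of the supporting hyperplane. So $\phi(y)\le\frac12-\frac12(\theta/2)^n$ for rough $y$.

On the other hand, the laws of $(y,y')$ and $(y',y)$ differ by at most $n\alpha/\varrho$ in total variation. Hence $\mathbb E\phi(y)\ge\frac12-n\alpha/\varrho$. The probability that $y$ is rough is thus at most $2(2/\theta)^nn\alpha/\varrho$. We choose $\alpha$ to make this at most $1/(40N)$. This proves (13).

For convex $f$, take $\eta=(\epsilon/2)^n$ and let $x^*$ be a minimum point. The set $x^*+\epsilon(K-x^*)$ has volume greater than $\eta|K|$, so by (13) it contains a point $x$ with $f(x)\ge f(\hat x)$. Convexity gives $f(x)\le f(x^*)+\epsilon(\max_Kf-f(x^*))$. ∎

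Repeating the method $O(\log(1/\delta))$ times and keeping the best point reduces the failure probability to $\delta$.

## 6 Optimality in the Cut Game

In this section we allow a method to ask any measurable yes/no question about the current vector $g$, and not only sign questions. We call an oracle *honest* if it stops exactly when the visited point lies in $T$.

We use the entropy form of the geometric Brascamp-Lieb inequality [3]. Let $\gamma_k$ be the standard Gaussian measure on $\Re^k$. Let $\omega$ be a random unit vector with $\mathbb E\,\omega\omega^T\preceq\lambda I$. For a distribution $\rho$ on $\Re^n$, let $\rho_\omega$ be its marginal along $\omega$. Then
$$\mathbb E_\omega\,\mathrm{KL}(\rho_\omega\|\gamma_1)\le\lambda\,\mathrm{KL}(\rho\|\gamma_n).\tag{14}$$
[The same inequality for relative Fisher information follows from Jensen's inequality, and integrating it along the Ornstein-Uhlenbeck flow gives (14).]

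**Theorem 3** *Assume that $n$ exceeds an absolute constant, that $0<r\le n^{-10}$, and that $K=B(0,1)$.*

*(a) For every randomized method there are a ball $T\subset K$ of radius $r$ and an honest oracle such that, with probability at least $1/2$, the game does not stop within $n^2\log(1/r)/1000$ operations.*

*(b) For every deterministic method there are such a ball and such an oracle for which the game does not stop within $c\,n^2\log n\,\log(1/r)$ operations.*

**Proof.** (a) Let $N=\lfloor n^2\log(1/r)/1000\rfloor$. Let $X$ be uniform in $B(0,1/2)$, and let $T=B(X,r)$. We first run the method for $N$ operations against an auxiliary oracle that never stops.

At a visit to $z$, let $\pi$ be the conditional law of $X$ given the record of visits, questions and answers. It has a bounded density. Following the idea of Forster [6], which was applied to sign questions in [8], we choose a matrix $A$ of operator norm at most $1$ that maximizes
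$$\frac2n\log|\det A|-\mathbb E_\pi\log\|A(z-X)\|.$$
Since the density is bounded, the expectation is at least $\log\|A\|$ minus a constant. So the objective tends to $-\infty$ as $A$ becomes singular, and a maximizer exists. It may be taken symmetric and positive definite.

Put $\omega(x)=A(z-x)/\|A(z-x)\|$. For a unit vector $u$, replacing $A$ by $(I-tuu^T)A$ with small $t>0$ shows that
$$\mathbb E_\pi(u^T\omega(X))^2\le2/n.\tag{15}$$
If $u$ is an eigenvector of $A$ with eigenvalue less than $1$, then small $t<0$ is also feasible and equality holds in (15). Since $\omega$ is a unit vector, at most $n/2$ eigenvalues are less than $1$. Thus $\|Ax\|\ge\|Px\|$ for an orthogonal projection $P$ of rank $k=\lceil n/2\rceil$ that is determined by the record.

The auxiliary oracle draws a standard Gaussian vector $\zeta$ conditioned on $\zeta^T\omega(X)>0$, and selects $g=A\zeta$.

We bound the information about $X$ gained during this visit. Fix the record and the coin tosses of the method. The questions then form a finite binary tree whose nodes are sets $S$ of values of $\zeta$. For a node of positive measure put
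$$h_S=\log(1/\gamma_n(S)),\qquad q_S(x)=\gamma_n\big(\zeta^T\omega(x)>0\mid S\big),\qquad\bar q_S=\mathbb E_\pi q_S(X).$$
Given $X=x$, the node $S$ is reached with probability $2\gamma_n(S)q_S(x)$. By (14), (15) and Pinsker's inequality,
$$\mathbb E_\pi(q_S-\tfrac12)^2\le h_S/n.$$
If $h_S\le n/16$, this gives $\bar q_S\ge1/4$, and then
$$\mathbb E_\pi[q_S\log(q_S/\bar q_S)]\le\mathrm{Var}_\pi(q_S)/\bar q_S\le4h_S/n.$$
For every $S$, the left side is at most $\bar q_S\log(1/\bar q_S)\le1/\mathrm e$. Hence the mutual information between $X$ and the leaf reached is
$$\sum_{\text{leaves}}2\gamma_n(S)\,\mathbb E_\pi[q_S\log(q_S/\bar q_S)]\le\frac{12}n\sum_{\text{leaves}}\gamma_n(S)\min\{h_S,n/16\}.$$
Truncate the tree at the first nodes with $h_S>n/16$. The last sum is at most the entropy of the leaves of the truncated tree under $\gamma_n$. By the source coding inequality, this is at most $\log2$ times the sum of $\gamma_n(S)$ over its internal nodes. Each internal node is actually reached with probability $2\gamma_n(S)\bar q_S\ge\gamma_n(S)/2$. So the information gained is at most $17/n$ times the expected number of questions asked. By the chain rule, the whole record has mutual information at most $17N/n$ with $X$.

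Let $\mathcal B$ be the event that $\|P(z-X)\|\le\sqrt r$ at some visit. If $X$ were independent of the record, $\mathcal B$ would have probability at most $N(4\sqrt r)^k\le r^{n/8}$. Here we use that the product of the unit balls of $\Re^k$ and $\Re^{n-k}$ lies in $B(0,\sqrt2)$. Fano's inequality [5] therefore gives
$$\mathbb P(\mathcal B)\le\frac{17N/n+\log2}{(n/8)\log(1/r)}\le\frac14.$$
At a visit with $\|P(z-X)\|>\sqrt r$, the point $z$ is outside $T$. Moreover, $g^T(z-X)\ge\sqrt r\,\zeta^T\omega(X)$ and $\|g\|\le\|\zeta\|$. So (1) holds unless $\zeta^T\omega(X)\le\sqrt r\,\|\zeta\|$, an event of probability at most $\sqrt{nr}$. Since $N\sqrt{nr}\le1/4$, with probability at least $1/2$ all visits miss $T$ and all the vectors $g$ are legal.

An honest oracle can copy the auxiliary one for as long as this is so. Fixing a suitable value of $X$ proves (a).

(b) The splitting of the variables and the use of Urysohn's inequality below are as in [11]. Write points as $(x,y)\in\Re^k\times\Re^l$ with $k=\lfloor n/2\rfloor$. An adversary maintains a region that is the product of a box in $\Re^k$ and a ball in $\Re^l$. Initially both are centered at $0$, and the half-widths and the radius equal $1/n$. Put
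$$\varrho=n^{-1/3},\quad\lambda=n^{-1/4},\quad\theta=n^{-1/5},\quad H=\lfloor l\log_2(1/\theta)\rfloor,\quad M=kH\lceil\log_2n\rceil.$$
The game is divided into phases. A phase ends as soon as a visit has been completed and at least $M$ operations have been made in the phase. At the start of a phase, rescale and translate $y$ so that the ball is $B(0,1)$.

At a visit to $(x,y)$ with $\|y\|>\varrho$, the adversary takes $g=(0,y)$. At any other visit it takes
$$g=(\pm\lambda e_i/h_i,\;w).$$
Here $i$ is a current index, $e_i$ is the $i$th coordinate vector and $h_i$ is the half-width of the $i$th side. The sign is $+$ if and only if $x_i$ is at or above the midpoint of that side. The vector $w\in B(0,1)$ is left undetermined, and each question receives an answer that keeps at least half of the volume of its possible values.

If $H$ questions are asked, the visit is *heavy*. The adversary then fixes a possible $w$ and answers truthfully from there on. It replaces the $i$th side by its lowest quarter if the sign is $+$, and by its highest quarter otherwise. It then advances $i$ cyclically. If fewer than $H$ questions are asked, the visit is *light*, and the possible values of $w$ have volume at least $\theta^l|B(0,1)|$.

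At the end of the phase, choose $y^*$ with $\|y^*\|=1/2$ such that:

- $|u^Ty^*|\le\varrho/2$ for $u=y/\|y\|$ at each visit with $\|y\|>\varrho$, and for $u=w$ at each heavy visit;
- each light visit has a possible $w$ with $w^Ty^*\le-\theta/4$.

A uniformly random $y^*$ does this with positive probability. Indeed, by Urysohn's inequality [1], the support function of the possible set of a light visit has mean at least $\theta$ on the unit sphere, and it is $1$-Lipschitz. By concentration on the sphere [1], each of the at most $M$ conditions fails with probability at most $2\mathrm e^{-cn^{1/3}}$.

Fix these values of $w$ and replace the ball by $B(y^*,\varrho/2)$. On the new region, the left side of (1) is at most $\|y\|(\varrho-\|y\|)$ for a visit with $\|y\|>\varrho$. It is at most $-\lambda/2+2\varrho$ for a heavy visit, and at most $\lambda-\theta/4+3\varrho/2$ for a light one. All three bounds are negative for large $n$. So every visit of the phase misses the new region, and every $g$ is legal for any target inside it.

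A phase has at most $M/H+1$ heavy visits. Hence each side, and also the radius, shrinks by a factor of at most $n^3$ in a phase. The region therefore still contains a ball of radius $r$ after
$$\lfloor(\log_n(1/r)-1)/3\rfloor\ge\log_n(1/r)/5$$
phases. We take this ball as $T$. Each phase has at least $M\ge cn^2\log^2n$ operations, which proves (b). ∎

Theorem 1 matches part (a). Part (b) is matched by the ordinary center-of-gravity method. In coordinates where the current body has identity covariance, that body lies within distance $n+1$ of its centroid [2]. Bisection finds $g/\|g\|$ to within $1/(100n)$ with $O(n\log n)$ sign questions. By (F2), the correspondingly relaxed cut still removes a fixed fraction of the volume. Thus, under the assumptions of Theorem 3, the complexity of the cut game is
$$\Theta\big(n^2\log(1/r)\big)\ \text{with randomization},\qquad\Theta\big(n^2\log n\,\log(1/r)\big)\ \text{without}.$$

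## 7 Some Remarks

Apart from its use of coins, the method of Theorem 2 has the features of golden-section search that motivated [17]. It uses only comparisons, it needs no smoothness, and it reduces volume at a linear rate that does not depend on $f$. Simplex volume plays a different role here than in [17, 24]. There it is kept above a threshold as a safeguard, whereas here it weights the simplices used for prediction.

The result is one of information complexity. We know no efficient way to evaluate the mixture $p_i$, and the steps $\alpha$ in the proof of Theorem 2 are extremely small. We have made no numerical experiments.

The oracles in Theorem 3 need not arise from the level sets of one function, and a comparison of two distant points is not a question about a single normal. Theorem 3 therefore does not exclude a comparison method that uses $o(n)$ comparisons per halving of volume. Whether such a method exists remains open.
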